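# Confidence Sequences in Convex Regression Models: When Peeking Costs No Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindon, Ham, Tingley and Bojinov showed that the coefficients of a Gaussian linear model can be monitored continuously. In that model the price of monitoring is a factor in interval length that grows without bound. We study this price when the linear model is replaced by an arbitrary convex class $\mathcal F$ of regression functions, and show that in nonparametric problems the unbounded factor can disappear.

The main results concern a linear functional, a nonadaptive design, and Gaussian errors of known variance. First, optimal fixed-$n$ statistics for convex hypotheses, recomputed at every look, obey every one-sided Brownian boundary. Second, for any convex working model $\mathcal G\subseteq\mathcal F$ in which the functional is consistently estimable, we construct a randomized confidence sequence valid on all of $\mathcal F$. Its worst-case expected length on $\mathcal G$ is, up to a universal constant, at most the best fixed-$n$ length plus an iterated-logarithm term *for $\mathcal G$ alone*. For centrally symmetric $\mathcal G$, a matching lower bound holds at all but a vanishing fraction of scales. Consequently, a conditional treatment effect can be monitored with finite-sample coverage over a Hölder class at the fixed-$n$ rate, whenever the truth is smoother than assumed. This last result also holds for sub-Gaussian errors.

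**Keywords:** Anytime-Valid Inference, Confidence Sequences, Covariate Adjustment, Modulus of Continuity, Law of the Iterated Logarithm

## 1 Introduction

### 1.1 Why Go Beyond the Linear Model?

Lindon et al. (2022) give sequential $F$-tests and confidence sequences that use only classical regression statistics. Their finite-sample guarantee requires the mean to lie in a known linear space. The proof removes nuisance parameters through the group of translations of that space, together with rescalings.

An analyst often knows less. A baseline may be monotone, a treatment effect may vary smoothly, or many controls may have coefficients of bounded norm. These assumptions define convex sets, which generally have no such group. The analyst may still expect a simpler model to hold, and want short intervals when it does.

At a fixed sample size, the best possible interval for this task is well understood. We ask how much longer it must be if the analyst may look after every observation.

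### 1.2 Motivation

Suppose that

$$y_i=f_i+\sigma\varepsilon_i,\qquad \varepsilon_i\overset{\text{iid}}{\sim}N(0,1),\qquad f\in\mathcal F. \tag{1}$$

Here $\mathcal F$ is a convex subset of a vector space, and both $f\mapsto f_i$ and the target $f\mapsto\delta(f)$ are linear. The design is fixed, or is independent of the errors and conditioned upon. Unless stated otherwise, $\sigma$ is known. We require coverage on $\mathcal F$ and measure length on a nonempty convex subset $\mathcal G$.

For a normal mean, continuous monitoring costs a factor of order $\sqrt{\log\log n}$ (Farrell, 1964). One might expect a similar cost everywhere. For a Lipschitz regression function of one variable evaluated at a point, the fixed-$n$ length is of order $n^{-1/3}$. Dividing $\alpha$ among geometrically spaced looks gives $(\log\log n/n)^{1/3}$.

We show that this is unavoidable in the worst case, but avoidable at smoother functions. At such a function, $\delta$ can be *estimated* much faster than it can be *certified* over $\mathcal F$. A pilot estimate therefore tells us how far each candidate value $\delta_0$ is from the truth long before we could reject it. Each candidate can then spend its whole error probability at the right scale. A poor pilot affects length but never coverage.

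Section 2 states the results and Section 3 develops the tools. The remaining proofs are in the appendices.

### 1.3 Literature Review

Donoho (1994) described fixed-$n$ inference in (1) through a modulus of continuity. Cai and Low (2004) treated coverage on one convex class and length on another. Armstrong and Kolesár (2018) developed this theory for regression. Theorem 2.4 is a sequential counterpart of the Cai–Low theory, and Lemmas 3.2 and 3.3 are standard arguments from these papers.

Tests based on the closest points of two convex sets go back to Burnashev (1979); see also Goldenshluger et al. (2015). Juditsky and Nemirovski (2015) make them sequential by dividing the error probability among stages. Theorem 2.1 requires no such division. For linear models it reduces to the independent-increments property of least squares (Jennison and Turnbull, 1997).

The mixture and stitched confidence sequences of Robbins (1970) and Howard et al. (2021) pay at least an iterated logarithm. Duchi and Haque (2024) prove time-uniform lower bounds of that order for parametric families. Our lower bound uses disjoint stopping events in the manner of Farrell (1964). Recent work studies an iterated-logarithm cost for log-optimal e-processes (Corenflos, 2026) and kernel regression with adaptively chosen covariates (Hu and Simchi-Levi, 2026). We know of no earlier result that removes the iterated logarithm in the manner described here.

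Several devices are borrowed. Planning a test from a pilot is due to Stein (1945). Aiming each inverted test at an anticipated parameter is due to Pratt (1961), and Hoff and Yu (2019) learn that parameter from independent statistics. We split Gaussian observations by adding noise, as in Rasines and Young (2023).

### 1.4 Notation

Write $Y_n=(y_1,\dots,y_n)$, $f^n=(f_1,\dots,f_n)$ and $\|f\|_n=\|f^n\|_2$. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $q_\alpha=\bar\Phi^{-1}(\alpha)$. Put $\ell=\log(1/\alpha)$. Let $W$ be standard Brownian motion.

A $1-\alpha$ confidence sequence on $\mathcal F$ consists of intervals $C_n$, computed from $Y_n$ and possibly from independent randomization, such that
$$P_f[\forall n:\delta(f)\in C_n]\ge1-\alpha\qquad\text{for all } f\in\mathcal F.$$
Its length is $|C_n|$. The modulus of continuity is

$$\omega_n(t)=\sup\{|\delta(g)-\delta(f)|:g\in\mathcal G,\ f\in\mathcal F,\ \|g-f\|_n\le\sigma t\}.$$

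Let $\omega_n^{\mathcal G}$ be the same quantity with $\mathcal F$ replaced by $\mathcal G$. Both are nondecreasing in $t$ and nonincreasing in $n$. Since $\mathcal G-\mathcal F$ is convex and contains zero,

$$\omega_n(ct)\le c\,\omega_n(t)\qquad(c\ge1), \tag{2}$$

and likewise for $\omega_n^{\mathcal G}$.

## 2 Main Results: Confidence Sequences for Convex Models

Let $H_0$ be a null hypothesis and let $\mathcal H$ be a nonempty convex set. To test a convex $H_0$ against a convex $H_1$, take $\mathcal H=H_1-H_0$. Let $v_n$ be the point of smallest norm in the closure of $\{h^n:h\in\mathcal H\}$, and define

$$S_n=\frac{v_n'Y_n-\sup_{f\in H_0}v_n'f^n}{\sigma^2},\qquad I_n=\frac{\|v_n\|^2}{\sigma^2}. \tag{3}$$

When $\mathcal H=H_1-H_0$, this is the statistic of the minimax fixed-$n$ test. Every weight in $v_n$ may change when a new observation arrives.

**Theorem 2.1.** *In model (1), $I_n$ is nondecreasing. For every real function $b$, every $f\in H_0$, and every $g$ with $g-H_0\subseteq\mathcal H$,*

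$$P_f[\exists n:S_n\ge b(I_n)]\le P[\exists n:W(I_n)\ge b(I_n)],$$

$$P_g[\exists n:S_n\le b(I_n)]\le P[\exists n:W(I_n)+I_n\le b(I_n)].$$

*In particular, $P_f[\exists n:S_n-I_n/2\ge\ell]\le\alpha$.*

Thus Wald's thresholds, one-sided mixture boundaries and one-sided group sequential boundaries apply unchanged. Shape-constrained covariate adjustment is a direct consequence.

**Corollary 2.2.** *Let $y_i=\theta_i+z_i\delta+\sigma\varepsilon_i$, with errors as in (1) and $\theta$ in a convex cone $\mathcal K$. Let $\tilde z_n$ be the residual from projecting $z^n$ onto the closure of $\{\theta^n:\theta\in\mathcal K\}$. When $\tilde z_n\ne0$, put $\hat\delta_n=\tilde z_n'Y_n/\|\tilde z_n\|^2$. For every $\phi>0$, the probability that*

$$\hat\delta_n-\delta\ge\frac{\sigma}{\|\tilde z_n\|}\sqrt{\frac{\phi+\|\tilde z_n\|^2}{\|\tilde z_n\|^2}\log\frac{\phi+\|\tilde z_n\|^2}{\phi\alpha^2}}$$

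*for some such $n$ is at most $\alpha/\{2\Phi(\sqrt{2\ell})\}$.*

This is the known-variance radius of Lindon et al. (2022), with a cone in place of a column space. At $\alpha=0.05$ the bound is $0.0252$. Replacing $z$ by $-z$ gives the other confidence limit.

We next give the construction that removes the iterated logarithm. Let $J_1,J_2,\dots$ be nonempty *pilot intervals*, independent of the observations used in (3), with $J_n$ available at time $n$. Fix $\eta>0$, and treat each candidate $\delta_0$ as follows.

1. Wait until the distance from $\delta_0$ to $J_n$ first exceeds $|J_n|/\eta$. At that time, let $\Delta$ be the largest integer power of $1+\eta$ not exceeding this distance. We say that $\delta_0$ is now *activated*.
2. If $\delta_0$ lies below that pilot interval, set
$$H_0=\{f\in\mathcal F:\delta(f)\le\delta_0\},\qquad \mathcal H_\Delta=\{h\in\mathcal G-\mathcal F:\delta(h)\ge\Delta\}.$$
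If it lies above, replace $\delta$ and $\delta_0$ by their negatives.
3. From then on, reject $\delta_0$ as soon as $S_n-I_n/2\ge\ell$, using (3) with $\mathcal H=\mathcal H_\Delta$. If $\mathcal H_\Delta$ is empty, never reject.

Let $C_n$ be the convex hull of the candidates not rejected by time $n$.

**Theorem 2.3.** *In model (1), for any independent pilot, $(C_n)$ is a $1-\alpha$ confidence sequence on $\mathcal F$.*

*Suppose also that $g\in\mathcal G$ and $P_g[\exists n:\delta(g)\notin J_n]\le\alpha'$. Then for each $n$ and $x>0$, with probability at least $1-\alpha'-4\bar\Phi(x)$, every point of $C_n$ lies within*

$$\max\left\{(1+\eta^{-1})|J_n|,\ \ (1+\eta)^2\,\omega_n\!\left(x+\sqrt{x^2+2\ell}\right)\right\} \tag{4}$$

*of $\delta(g)$.*

The argument of the modulus in (4) does not grow with $n$. If $\mathcal G$ is a linear model, the pilot can be the confidence sequence of Lindon et al. (2022), run on held-out observations.

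**Unknown variance.** After multiplying step 3 by $\sigma^2$, the variance appears only in the threshold $\sigma^2\ell$. With a held-out pilot, replace it by any $\bar\sigma_n^2$ satisfying $P_f[\exists n:\bar\sigma_n<\sigma]\le\alpha''$ on $\mathcal F$. Coverage is then at least $1-\alpha-\alpha''$. For example, divide the residual sum of squares of any fixed linear model by the $\alpha''/\{n(n+1)\}$ quantile of the corresponding central $\chi^2$ law. Misspecification only makes that sum stochastically larger.

To describe the optimal length, assume $0<\omega_n^{\mathcal G}(1)\to0$. This says that $\delta$ is nonconstant and uniformly consistently estimable on $\mathcal G$. Put $t_k=\sqrt{1+\log k}$. Let $n_1$ be the first $n$ with $\omega_n^{\mathcal G}(1)<\infty$, and set

$$n_{k+1}=\min\{n:\omega_n^{\mathcal G}(t_{k+1})\le\tfrac12\omega_{n_k}^{\mathcal G}(t_k)\}.$$

Call $\{n:n_k\le n<n_{k+1}\}$ *epoch $k$*. On that epoch define $\rho_n=\omega_{n_k}^{\mathcal G}(t_k)$, and let $\rho_n=\infty$ before $n_1$. Then

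$$\omega_n^{\mathcal G}(t_k)\le\rho_n<2\omega_n^{\mathcal G}(t_{k+1})\qquad\text{throughout epoch }k. \tag{5}$$

In regular problems $k\asymp\log n$, so $\rho_n\asymp\omega_n^{\mathcal G}(\sqrt{\log\log n})$.

**Theorem 2.4.** *Assume model (1), $\alpha\le1/4$ and $0<\omega_n^{\mathcal G}(1)\to0$.*

*(a) There is a randomized $1-\alpha$ confidence sequence on $\mathcal F$, requiring no additional observations, such that for every $n$*

$$\sup_{g\in\mathcal G}E_g|C_n|\le A\{\omega_n(\sqrt\ell)+\rho_n\},$$

*where $A$ is a universal constant.*

*(b) If $\mathcal G=-\mathcal G$, every $1-\alpha$ confidence sequence on $\mathcal F$ satisfies*

$$\sup_{g\in\mathcal G}E_g|C_n|\ge\tfrac1{40}\{\omega_n(\sqrt\ell)+\rho_n\}$$

*throughout all but $O(K^{1/7})$ of the first $K$ epochs.*

The first term is already unavoidable at a fixed sample size, by Lemma 3.3. The additional price of monitoring is therefore $\rho_n$, which does not involve $\mathcal F$. When it is negligible, even the constant matches as $\alpha\to0$.

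**Corollary 2.5.** *In model (1), suppose $0<\omega_n^{\mathcal G}(1)\to0$ and $\rho_n=o(\omega_n(1))$. Fix $\alpha'\in(0,1)$ and $\epsilon>0$. Define the radius of an interval $C$ as the infimum of all $r$ such that*
$$P_g[C\subseteq[\delta(g)-r,\delta(g)+r]]\ge1-\alpha'\qquad\text{for all }g\in\mathcal G.$$
*For every sufficiently small $\alpha$, there is a randomized $1-\alpha$ confidence sequence on $\mathcal F$ whose radius, for all large $n$, is at most $1+\epsilon$ times that of any fixed-$n$ interval with coverage $1-\alpha$ on $\mathcal F$.*

### 2.1 Beyond Gaussian Errors

Removing the iterated logarithm requires neither normality nor convexity if one asks only for a rate in probability. In the next result $\delta$ may take values in any metric space, so it also covers vectors of coefficients.

**Theorem 2.6.** *Let $\mathcal P$ be a family of laws for two independent data streams. Suppose the first stream provides sets $K_n(a)$, for $0<a<1$, which grow as $a$ decreases and satisfy*

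$$P[\delta(P)\in K_n(a)]\ge1-a\quad(P\in\mathcal P),\qquad \operatorname{diam}K_n(a)\le r_na^{-\kappa},$$

*where $\kappa>0$ and $0<r_n\downarrow0$ are deterministic. Let $\tilde\delta_n$ be any estimator from the second stream.*

*Then there are sets $C_n$ with time-uniform coverage $1-\alpha$ on $\mathcal P$ such that $\operatorname{diam}C_n=O_P(r_n)$ at every $P\in\mathcal P$ under which the error of $\tilde\delta_n$ is almost surely $o(r_n)$.*

### 2.2 Sequential Inference on Conditional Treatment Effects

Consider a nonparametric version of the treatment-covariate interaction model of Lindon et al. (2022):

$$y_i=\mu_{z_i}(x_i)+\sigma\varepsilon_i,\qquad \delta=\mu_1(x_0)-\mu_0(x_0).$$

The $x_i$ are i.i.d. on $[0,1]^p$ with density bounded away from zero and infinity, and $x_0$ is an interior point. The assignments $z_i$ are independent fair coins. Covariates, assignments and errors are mutually independent.

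Fix $M>0$. Let $\mathcal F_s$ consist of the pairs $(\mu_0,\mu_1)$ whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$. Put $\gamma=s/(2s+p)$.

**Corollary 2.7.** *Fix $s>0$ and $\alpha\le1/4$, with $M$ and $\sigma$ known. The following hold conditionally on almost every design.*

*(a) With Gaussian errors and $s'>s$, some $1-\alpha$ confidence sequence on $\mathcal F_s$ has expected length $O(n^{-\gamma})$, uniformly on $\mathcal F_s\cap\mathcal F_{s'}$. No fixed-$n$ interval valid on $\mathcal F_s$ improves this order.*

*(b) With Gaussian errors, the optimal worst-case expected length over all of $\mathcal F_s$ is of order $(\log\log n/n)^\gamma$, in the sense of Theorem 2.4.*

*(c) With independent, centered, 1-sub-Gaussian errors, a single $1-\alpha$ confidence sequence on $\mathcal F_s$ has length $O_P(n^{-\gamma})$ at every member of $\mathcal F_s$ that is Hölder of some order greater than $s$. That order need not be known.*

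By (b), a sequence whose length depends only on the design cannot attain the rate in (a). This includes the usual bias-aware intervals with enlarged critical values.

## 3 Theory

### 3.1 Nested Projections

We use the inequality of Slepian (1962). If centered Gaussian vectors $U$ and $V$ have equal coordinate variances and $EU_iU_j\ge EV_iV_j$ for all $i,j$, then
$$P[\exists i:U_i\ge c_i]\le P[\exists i:V_i\ge c_i]$$
for all thresholds $c_i$.

**Lemma 3.1.** *Let $(D_j)$ be a decreasing family of nonempty closed convex subsets of the space of square-summable sequences, indexed by a countable totally ordered set. Let $v_j$ be the point of smallest norm in $D_j$. Then for all thresholds $c_j$,*

$$P[\exists j:v_j'\varepsilon\ge c_j]\le P[\exists j:W(\|v_j\|^2)\ge c_j].$$

*Proof.* Minimality and convexity give

$$v_j'h\ge\|v_j\|^2\qquad(h\in D_j). \tag{6}$$

If $j\le k$, then $v_k\in D_j$. Hence $\|v_j\|\le\|v_k\|$ and

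$$v_j'v_k\ge\|v_j\|^2=E\,W(\|v_j\|^2)W(\|v_k\|^2).$$

The variances agree. Apply Slepian's inequality to finite sets of indices and take an increasing limit. ∎

*Proof of Theorem 2.1.* Let $D_n$ contain the square-summable sequences whose first $n$ coordinates lie in the closure of $\{h^n/\sigma:h\in\mathcal H\}$. These sets are closed, convex and decreasing. Their points of smallest norm are $v_n/\sigma$, padded with zeros.

Under $f\in H_0$ we have $S_n\le v_n'\varepsilon^n/\sigma$. Under $g$, (6) gives

$$S_n\ge I_n+v_n'\varepsilon^n/\sigma. \tag{7}$$

Apply Lemma 3.1 to $\varepsilon$ and $-\varepsilon$, respectively. The last assertion follows from $P[\exists t:W(t)-t/2\ge\ell]=e^{-\ell}$. ∎

This conclusion cannot be obtained by applying Ville's inequality to $\exp(S_n-I_n/2)$. Take $\sigma=1$, $H_0=\{0\}$ and $\mathcal H=\{h:h_1\ge1,\ h_2=B(2-h_1)\}$. Then $v_1=1$, and $v_2\to(2,0)$ as $B\to\infty$. Stop at time one if $S_1<3/2$, and otherwise at time two. The stopped expectation tends to $2\Phi(1/2)>1$. Thus the process need not be an e-process, even in its own filtration.

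### 3.2 Two Fixed-$n$ Tools

**Lemma 3.2.** *Suppose $\omega=\omega_n^{\mathcal G}(t)<\infty$, and the means are observed with Gaussian noise of standard deviation $c\sigma$. There is an affine estimator $\hat\delta$ such that, for all $g\in\mathcal G$ and $\lambda\ge1$,*

$$P_g[|\hat\delta-\delta(g)|>\lambda\omega]\le e^{-\lambda^2t^2/(2c^2)}.$$

*Proof.* The convex set $\{(h^n,\delta(h)):h\in\mathcal G-\mathcal G\}$ is disjoint from the open convex set $\{(u,r):\|u\|<\sigma t,\ r>\omega\}$. Separate them by a hyperplane. Its coefficient on $r$ cannot vanish, because the first set contains zero and $u$ ranges over a neighborhood of zero. After normalization and use of symmetry, we obtain $w$ with

$$|\delta(h)-w'h^n|\le\omega-\sigma t\|w\|\qquad(h\in\mathcal G-\mathcal G).$$

Fix $g_0\in\mathcal G$ and set $\hat\delta=\delta(g_0)+w'(Y_n-g_0^n)$. Its bias is at most $\omega-\sigma t\|w\|$ in absolute value, and $\sigma t\|w\|\le\omega$. Its noise exceeds $\lambda\sigma t\|w\|$ in absolute value with probability at most $2\bar\Phi(\lambda t/c)\le e^{-\lambda^2t^2/(2c^2)}$. ∎

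Apply this lemma at time $n_k$ with $t=t_k$, and retain the estimate through epoch $k$. This gives pilot intervals satisfying

$$|J_n|=2\lambda\rho_n,\qquad \sup_{g\in\mathcal G}P_g[\exists n:\delta(g)\notin J_n]\le\sum_{k\ge1}(ek)^{-\lambda^2/(2c^2)}. \tag{8}$$

For lower bounds we use the Neyman–Pearson lemma. Any event $B$ determined by $Y_n$ and independent randomization satisfies

$$P_g(B)\ge\Phi\{\Phi^{-1}(P_f(B))-\|g-f\|_n/\sigma\}. \tag{9}$$

**Lemma 3.3.** *Let $C$ be a fixed-$n$ interval with coverage $1-\alpha$ on $\mathcal F$. If $\alpha\le1/4$, then $\sup_{g\in\mathcal G}E_g|C|\ge\omega_n(\sqrt\ell)/8$. Its radius, as defined in Corollary 2.5, is at least $\omega_n(t)$ for every $0<t<q_\alpha+q_{\alpha'}$.*

*Proof.* If $f\in\mathcal F$, $g\in\mathcal G$ and $\|g-f\|_n\le\sigma t$, then (9) gives $P_g[\delta(f)\in C]\ge\Phi(q_\alpha-t)$. This exceeds $\alpha'$ when $t<q_\alpha+q_{\alpha'}$, proving the second claim.

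For $t=q_\alpha$, the interval contains both $\delta(f)$ and $\delta(g)$ with probability at least $1/2-\alpha\ge1/4$. Finally, $q_\alpha\ge\sqrt\ell/2$ for $\alpha\le1/4$, so (2) proves the first claim. ∎

## 4 Discussion

In the linear model, the class on which coverage is promised is also the class on which length is judged. Separating the two shows that the iterated logarithm belongs to the second class. Protection against a larger convex class costs only what it costs at a fixed sample size, up to a constant. Convexity also supplies the Brownian boundaries that invariance supplies for linear models.

We have not determined the best constant at a fixed $\alpha$, nor optimized the constant $A$. The sequential lower bound assumes that $\mathcal G$ is centrally symmetric. The regression results do not cover designs that respond to past outcomes.

## References

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

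Burnashev, M. V. (1979). On the minimax detection of an inaccurately known signal in a white Gaussian noise background. *Theory of Probability and Its Applications* 24, 107–119.

Cai, T. T. and M. G. Low (2004). An adaptation theory for nonparametric confidence intervals. *Annals of Statistics* 32, 1805–1840.

Corenflos, A. (2026). An iterated-logarithm price of anytime validity for log-optimal e-processes. arXiv:2611.11874.

Duchi, J. C. and S. Haque (2024). An information-theoretic lower bound in time-uniform estimation. *Conference on Learning Theory*.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35, 36–72.

Goldenshluger, A., A. Juditsky, and A. Nemirovski (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics* 9, 1645–1712.

Hoff, P. D. and C. Yu (2019). Exact adaptive confidence intervals for linear regression coefficients. *Electronic Journal of Statistics* 13, 94–119.

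Howard, S. R., A. Ramdas, J. McAuliffe, and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics* 49, 1055–1080.

Hu, H. and D. Simchi-Levi (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.

Jennison, C. and B. W. Turnbull (1997). Group-sequential analysis incorporating covariate information. *Journal of the American Statistical Association* 92, 1330–1341.

Juditsky, A. and A. Nemirovski (2015). On sequential hypotheses testing via convex optimization. *Automation and Remote Control* 76, 809–825.

Lindon, M., D. W. Ham, M. Tingley, and I. Bojinov (2022). Anytime-valid $F$-tests for faster sequential experimentation through covariate adjustment. arXiv:2210.08589.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56, 549–567.

Rasines, D. G. and G. A. Young (2023). Splitting strategies for post-selection inference. *Biometrika* 110, 597–614.

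Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41, 1397–1409.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* 41, 463–501.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics* 16, 243–258.

## A Proof of Corollary 2.2

Apply Theorem 2.1 to $y_i-z_i\delta$, with $H_0=\mathcal K$ and $\mathcal H=z-\mathcal K$. Then $v_n=\tilde z_n$. Projection onto a cone gives $\sup_{\theta\in\mathcal K}v_n'\theta^n=0$ and $v_n'z^n=\|v_n\|^2$. Hence $S_n=(\hat\delta_n-\delta)I_n$.

With $\psi=\phi/\sigma^2$, the displayed event is $S_n\ge b(I_n)$ for

$$b(t)=\sqrt{(\psi+t)\log\{(\psi+t)/(\psi\alpha^2)\}}.$$

Mixing $e^{\lambda W(t)-\lambda^2t/2}$ over a half-normal law of precision $\psi$ gives the nonnegative martingale

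$$2\sqrt{\frac{\psi}{\psi+t}}\exp\left\{\frac{W(t)^2}{2(\psi+t)}\right\}\Phi\left(\frac{W(t)}{\sqrt{\psi+t}}\right).$$

It starts at one and is at least $2\Phi(\sqrt{2\ell})/\alpha$ whenever $W(t)\ge b(t)$. Ville's inequality completes the proof. ∎

## B Proof of Theorem 2.3

**Coverage.** Condition on the entire pilot sequence. For $\delta_0=\delta(f)$, the activation time, the direction and $\Delta$ are now deterministic, while the law of the observations is unchanged. At most one test is run for this candidate, and its null contains $f$. Theorem 2.1 bounds its probability of ever rejecting by $\alpha$.

**A bound across scales.** Fix $n$ and put $t=x+\sqrt{x^2+2\ell}$, so that $t^2/2-\ell=tx$. Write $v_n(\Delta)$ and $I_n(\Delta)$ for the quantities associated with $\mathcal H_\Delta$. Let $B_-$ be the event that some integer power $\Delta$ of $1+\eta$, with $\mathcal H_\Delta\ne\varnothing$, satisfies

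$$I_n(\Delta)\ge t^2\qquad\text{and}\qquad -v_n(\Delta)'\varepsilon^n/\sigma\ge I_n(\Delta)/2-\ell.$$

The sets $\mathcal H_\Delta$ decrease with $\Delta$. Lemma 3.1, now indexed by $\Delta$, gives

$$P(B_-)\le P[\exists u\ge t^2:W(u)\ge u/2-\ell].$$

Write $W(t^2)=tZ$. If $Z<x$, the conditional probability of a later crossing is $e^{-t(x-Z)}$. Therefore

$$P(B_-)\le\bar\Phi(x)+E[e^{-t(x-Z)};Z<x]=\bar\Phi(x)+e^\ell\bar\Phi(\sqrt{x^2+2\ell})\le2\bar\Phi(x).$$

The last step uses that $e^{u^2/2}\bar\Phi(u)$ is decreasing. Define $B_+$ in the same way for the functional $-\delta$.

**Length.** Work on the event that the pilot always covers $\delta(g)$ and neither $B_-$ nor $B_+$ occurs. Its probability is at least $1-\alpha'-4\bar\Phi(x)$. Let $\delta_0$ be unrejected at time $n$.

If it has not been activated, its distance from $J_n$ is at most $|J_n|/\eta$. Hence $|\delta_0-\delta(g)|\le(1+\eta^{-1})|J_n|$.

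Otherwise, suppose it was activated below the pilot, at distance $d$. The pilot then had length less than $\eta d$, so

$$\Delta\le d\le\delta(g)-\delta_0\le(1+\eta)d\le(1+\eta)^2\Delta.$$

In particular $g-H_0\subseteq\mathcal H_\Delta$. Since $\delta_0$ is unrejected, (7) gives

$$v_n(\Delta)'\varepsilon^n/\sigma+I_n(\Delta)/2<\ell,$$

provided $\mathcal H_\Delta$ is nonempty. As $B_-$ does not occur, $I_n(\Delta)<t^2$. Some $h\in\mathcal H_\Delta$ therefore has $\|h\|_n<\sigma t$, which gives $\Delta\le\omega_n(t)$.

The proviso holds for every candidate, because candidates range over the possible values $\delta(\mathcal F)$ of the target. Indeed, $H_0$ is then nonempty, and $g-H_0\subseteq\mathcal H_\Delta$. Activation above the pilot is symmetric. Every unrejected candidate thus obeys (4), and so does their convex hull. ∎

## C Proofs of Theorem 2.4 and Corollary 2.5

Let $\xi_i$ be independent standard normal variables, independent of the data. For $\tau>0$, the streams

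$$y_i+\sigma\xi_i/\tau\qquad\text{and}\qquad y_i-\tau\sigma\xi_i \tag{10}$$

are jointly Gaussian and uncorrelated, hence independent. Both have means $f_i$. Their noise levels are $\sigma\sqrt{1+\tau^{-2}}$ and $\sigma\sqrt{1+\tau^2}$. We use the first for the pilot and the second for testing.

### C.1 The Upper Bound

Take $\tau=\eta=1$. For each integer $j\ge1$, use (8) with $c=\sqrt2$ and $\lambda=\sqrt{8j}$. This pilot has length $2\sqrt{8j}\,\rho_n$. On $\mathcal G$, its probability of ever missing is at most $\sum_k(ek)^{-2j}\le e^{-j}$.

Run the construction of Theorem 2.3 with this pilot at level $\alpha2^{-j}$. Let $C_n$ be the intersection over $j$ of the resulting intervals. It has time-uniform coverage $1-\alpha$ on $\mathcal F$.

Set $x=\sqrt{2j}$, so that $4\bar\Phi(x)\le2e^{-j}$. Accounting for the increased noise, the argument of the modulus in (4) is

$$\sqrt2\left\{\sqrt{2j}+\sqrt{2j+2\ell+2j\log2}\right\}\le7\sqrt{j\ell},$$

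since $\ell\ge1$. By (2), the quantity (4) is at most $28\sqrt j\{\omega_n(\sqrt\ell)+\rho_n\}$. Thus, for all $j\ge1$ and $g\in\mathcal G$,

$$P_g\left[|C_n|>56\sqrt j\{\omega_n(\sqrt\ell)+\rho_n\}\right]\le3e^{-j}.$$

Summing these tail bounds proves (a). ∎

### C.2 The Lower Bound

Let $R_n=\sup_{g\in\mathcal G}E_g|C_n|$. Call epoch $k$ *exceptional* if it contains a time $m_k$ with $R_{m_k}\le\rho_{m_k}/32$. In every other epoch, Lemma 3.3 gives

$$\omega_n(\sqrt\ell)+\rho_n\le8R_n+32R_n.$$

It remains to count exceptional epochs. Put $\Delta_k=\rho_{n_k}/4$, so that $\Delta_{k+1}\le\Delta_k/2$.

For exceptional $k$, (5) provides $g,g'\in\mathcal G$ with $\delta(g-g')>2\Delta_k$ and $\|g-g'\|_{m_k}\le\sigma t_{k+1}$. By symmetry and convexity, $(g-g')/2\in\mathcal G$. Shrinking it toward zero yields $g_k\in\mathcal G$ with

$$\delta(g_k)=\Delta_k,\qquad \|g_k\|_{m_k}\le\sigma t_{k+1}/2.$$

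Define

$$B_k=\{\Delta_k\in C_m\text{ for all }m\le m_k,\quad |C_{m_k}|<\Delta_k/2\}.$$

Coverage and Markov's inequality give $P_{g_k}(B_k)\ge1-\alpha-1/4\ge1/2$. By (9), $P_0(B_k)\ge\bar\Phi(t_{k+1}/2)$.

These events are disjoint. If $k<l$ and both occur, then $C_{m_k}$ contains $\Delta_k$ and $\Delta_l$, whose distance is at least $\Delta_k/2$. This contradicts $B_k$.

The number of exceptional epochs among the first $K$ is therefore at most

$$1/\bar\Phi(t_{K+1}/2)=O(K^{1/8}\sqrt{\log K})=O(K^{1/7}).\qquad ∎$$

### C.3 Proof of Corollary 2.5

Choose $\tau,\eta>0$ with $(1+\eta)^2\sqrt{1+\tau^2}<1+\epsilon$. Use (10), and choose $\lambda$ in (8) so that the pilot misses with probability at most $\alpha'/2$. Choose $x$ with $4\bar\Phi(x)=\alpha'/2$.

The pilot length is $O(\rho_n)=o(\omega_n(1))$. For small fixed $\alpha$ and large $n$, Theorem 2.3 therefore bounds the radius by

$$(1+\eta)^2\,\omega_n\!\left(\sqrt{1+\tau^2}\{x+\sqrt{x^2+2\ell}\}\right).$$

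By Lemma 3.3, every fixed-$n$ radius is at least $\omega_n(q_\alpha+q_{\alpha'}-1)$. Since $q_\alpha\sim\sqrt{2\ell}$, the ratio of the two arguments tends to $\sqrt{1+\tau^2}$ as $\alpha\to0$. Apply (2). ∎

## D Proof of Theorem 2.6

Write $d$ for the metric. Set $m_1=1$, let $m_{k+1}$ be the first $n$ with $r_n\le r_{m_k}/2$, and put $b_k=r_{m_k}$.

*Flag* a candidate $\delta_0$ at stage $k$ if $d(\delta_0,\tilde\delta_{m_k})>b_k$. If this is its $j$th flag, reject it when

$$\delta_0\notin K_{m_k}\!\left(\frac{\alpha}{j(j+1)}\right).$$

Let $C_n$ contain the candidates not yet rejected. Conditional on the second stream, the flagging times of the true value are deterministic. Its rejection probability is at most $\sum_j\alpha/\{j(j+1)\}=\alpha$.

Now suppose the pilot error is almost surely $o(r_n)$. Call stage $k$ *bad* if $d(\tilde\delta_{m_k},\delta)>b_k/2$. Almost surely there are finitely many bad stages. Given $a\in(0,1)$, we can therefore choose $N$ such that, for every large $k$, the following hold together with probability at least $1-3a$:

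- There are at most $N$ bad stages.
- Stage $k$ is not bad.
- The true value belongs to $K_{m_k}(a)$.

On this event, let $\delta_0$ survive stage $k$ with $d(\delta_0,\delta)=ub_k$ and $u\ge2$. It is flagged at stage $k$. A flag at a stage $l\le k$ that is not bad requires

$$ub_k>b_l/2\ge2^{k-l-1}b_k.$$

Its number of flags is consequently $j\le N+2+\log_2u$. By nesting, both $\delta_0$ and $\delta$ lie in $K_{m_k}(\min\{a,\alpha/[j(j+1)]\})$. Hence

$$u\le\max\{a^{-1},(N+3+\log_2u)^2/\alpha\}^{\kappa}.$$

This bounds $u$ by a constant independent of $k$. Since $b_k<2r_n$ for $m_k\le n<m_{k+1}$, the result follows. ∎

## E Proof of Corollary 2.7

Constants below may depend on the fixed parameters and the design, but not on $n$.

**Local polynomial weights.** Fix a degree $D$. Consider sufficiently small dyadic bandwidths $h$ with $nh^p\ge(\log n)^2$. In either arm, form the Gram matrix of the monomials of degree at most $D$ in $(x_i-x_0)/h$, using observations in $x_0+[-h,h]^p$.

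After division by $nh^p$, its expectation has eigenvalues bounded away from zero and infinity. By Bernstein's inequality, any fixed deviation in an entry has probability at most $2e^{-cnh^p}$. There are $O(\log n)$ bandwidths. By Borel–Cantelli, the sample eigenvalues are almost surely bounded in the same way for all large $n$.

Each cube then contains $O(nh^p)$ observations. Least squares on the cube gives weights that reproduce polynomials of degree $D$ at $x_0$, with

$$\sum_iw_i^2=O((nh^p)^{-1}),\qquad \sum_i|w_i|=O(1).$$

Taking the difference between arms gives an estimator of $\delta$ with

$$\text{noise scale }O((nh^p)^{-1/2}),\qquad \text{bias }O(h^s)\text{ on }\mathcal F_s, \tag{11}$$

provided $D\ge\lceil s\rceil-1$. The same argument applies separately to the odd and even observations.

**Moduli.** Let $1\le t\le\log n$ and $h\asymp(t^2/n)^{1/(2s+p)}$. Applying these weights to $g-f$ gives $\omega_n(t)=O((t^2/n)^\gamma)$.

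For the reverse bound, compare zero with the pair $\mu_0=0$, $\mu_1(x)=ch^s\chi((x-x_0)/h)$. Here $\chi$ is smooth, supported on $[-1,1]^p$, and equals one at zero. For small $c$, this pair belongs to $\mathcal F_s$ and has $\|\cdot\|_n$-norm at most $\sigma t$. Thus $\omega_n(t)\asymp(t^2/n)^\gamma$ whenever $0\in\mathcal G\subseteq\mathcal F_s$.

For $\mathcal G=\mathcal F_s\cap\mathcal F_{s'}$ with $s'\ge s$, the same argument gives

$$\omega_n^{\mathcal G}(t)\asymp(t^2/n)^{\gamma'},\qquad \gamma'=s'/(2s'+p). \tag{12}$$

**Parts (a) and (b).** In epoch $k$ we have $\omega_n^{\mathcal G}(1)\le\rho_n\le2^{1-k}\rho_{n_1}$, so $k=O(\log n)$.

By (12), the moduli at $n_{k+1}$ and $n_{k+1}-1$ are comparable. Minimality of $n_{k+1}$ then gives $\rho_{n_{k+1}}\ge c\rho_{n_k}$ for large $k$. Since $\rho_n$ decreases at least polynomially by (5) and (12), we also have $k\ge c\log n$. Consequently

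$$\rho_n\asymp(\log\log n/n)^{\gamma'}.$$

For $s'>s$ this is $o(n^{-\gamma})$. Theorem 2.4(a) and Lemma 3.3 prove (a). Taking $s'=s$ in both parts of Theorem 2.4 proves (b).

**Part (c).** On the odd observations, use (11) with $h_n\asymp n^{-1/(2s+p)}$. The bias bound and the sub-Gaussian tail bound give nested intervals of coverage $1-a$ and length $O(n^{-\gamma}\sqrt{\log(2/a)})$. They satisfy Theorem 2.6 with $r_n\asymp n^{-\gamma}$ and $\kappa=1$. Report the whole line during the finite initial period before these weights are available.

On the even observations, use degree $\lfloor s\rfloor$ and bandwidth of order $h_n(\log n)^2$. If the truth is Hölder of some order greater than $s$, it is Hölder of some order $s'\in(s,\lfloor s\rfloor+1)$. The pilot bias is then $O(h_n^{s'}(\log n)^{2s'})=o(r_n)$.

Its noise scale is $O(r_n(\log n)^{-p})$, so the noise is almost surely $o(r_n)$ by Borel–Cantelli. Theorem 2.6 completes the proof. ∎
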